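# Covariance Estimation in Averaged SGD on a Finite Dataset: Root-$n$ Rates and Minimax Optimality via Secant Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hessian-free estimation of the sandwich covariance from $n$ steps of stochastic gradient descent (SGD), when the steps sample with replacement from $N$ data points and the sampled indices are not recorded. For fresh samples and step sizes proportional to $t^{-\alpha}$, Ni and Huo (2026) identified the minimax rate $n^{-(1-\alpha)/2}$, which is always slower than $n^{-1/4}$. We show that chance repetitions of samples remove this barrier. For quadratic losses and $N\asymp n$, the minimax rate is $\Theta(n^{-1/2})$ for every $\alpha\in(1/2,1)$ and every dimension $d$. More generally, we determine the minimax exponent for all $N\gtrsim n$, in every dimension for quadratic losses and for $d\ge4$ for general smooth losses. Higher dimension makes the problem easier: for $d\ge7$ the rate is $\Theta((n^{1-\alpha}+n^2/N)^{-1/2})$, as if the indices were known. The upper bounds regress differences of gradients on differences of iterates. The lower bound controls the Fisher information through a split–merge identity for the hidden pattern of repetitions.

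## 1. Introduction

Let $F(x)=\mathbb E f(x,\zeta)$ have minimizer $x^*\in\mathbb R^d$. The fluctuations of averaged SGD around $x^*$ are governed by

$$V=H^{-1}SH^{-1},\qquad H=\nabla^2F(x^*),\qquad S=\operatorname{Cov}\nabla f(x^*,\zeta)$$

(Ruppert, 1988; Polyak and Juditsky, 1992). Hessian-free methods estimate $V$ from the iterates alone.

Ni and Huo (2026) found the limit of such methods when every step uses a new sample. The drift of the trajectory carries information of order $n^{1-\alpha}$ about $H$. No estimator can therefore beat $n^{-(1-\alpha)/2}$, and their trajectory-regression estimator attains this rate.

SGD is often run on a fixed dataset instead. If steps $s$ and $t$ happen to use the same sample, the difference of their gradients is nearly that sample's Hessian applied to $x_t-x_s$. The additive noise, which causes the slow rate, cancels. However, only one pair of steps in $N$ is of this kind, and the trajectory does not say which. **How accurately can $V$ be estimated from the iterates alone when the data are reused?**

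The answer involves three quantities:

$$\mathcal I_1=n^{1-\alpha},\qquad \mathcal I_2=\frac{n^2}{N}\,q,\qquad \mathcal I_3=\frac{n^3}{N^2},\tag{1.1}$$

where

$$q=\min\{1,\ \lambda^d+\lambda^2n^{-(1-\alpha)}\},\qquad \lambda=N^{-1/d}n^{\alpha/2}.$$

They measure the information in the drift, in samples used twice, and in samples used at least three times. The factor $q$ is the cost of not seeing the indices.

**Contributions.**

1. **Minimax exponent.** The minimax risk is $n^{o(1)}(\mathcal I_1+\mathcal I_2+\mathcal I_3)^{-1/2}$. This holds for quadratic losses in every dimension, and for smooth losses whenever $\alpha d\ge2$ (Theorem 5.5).
2. **Root-$n$ estimation.** When $N\asymp n$, the risk is $\Theta(n^{-1/2})$ for quadratic losses, and for smooth losses with $d\ge6$. Any fixed fraction of an epoch suffices. For smooth losses, $n^{-1/4}$ is beaten in every dimension $d\ge2$.
3. **Critical dataset size.** We find how large $N$ must be for the fresh-sample rate to return (Corollary 5.6).

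**Rate comparison.** Table 1 compares the guarantees. Earlier rates are stated for fresh samples.

*Table 1. Rates for estimating $V$.*

| Method | Rate | Hessian? | Online? | Reference |
|---|---|---|---|---|
| Plug-in | $n^{-\alpha/2}$ | Yes | Yes | Chen et al. (2020) |
| Batch means | $n^{-(1-\alpha)/4}$ | No | Yes | Zhu et al. (2023) |
| De-biased batch means | $n^{-(1-\alpha)/2}\sqrt{\log n}$ | No | Yes | Wei et al. (2026) |
| Trajectory regression | $n^{-(1-\alpha)/2}$ | No | Yes | Ni and Huo (2026) |
| **Secant regression**, $d\ge7$ | $(n^{1-\alpha}+n^2/N)^{-1/2}$ | No | No | This paper |
| **Secant regression**, $N\asymp n$, quadratic or $d\ge6$ | $n^{-1/2}$ | No | No | This paper |

**Paper outline.** Section 2 gives the model and Section 3 the estimator. Section 4 proves the upper bounds, and Section 5 proves the lower bounds and the main theorem. Sections 6–8 cover related work, interpretation and open questions.

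## 2. Setting and Assumptions

### 2.1 SGD on a Finite Dataset

Let $\zeta_1,\dots,\zeta_N$ be i.i.d., and write $g_i=\nabla f(\cdot,\zeta_i)$. Let $i_1,\dots,i_n$ be i.i.d. uniform on $\{1,\dots,N\}$, independent of the data. Starting from $x_1=0$,

$$x_{t+1}=x_t-\eta_ty_t,\qquad y_t=g_{i_t}(x_t),\qquad \eta_t=\eta_0t^{-\alpha},$$

with $\eta_0>0$ and $\alpha\in(1/2,1)$. The number of epochs is bounded: $n\le\kappa N$ for a fixed $\kappa\ge1$. Put $\xi_i=g_i(x^*)$ and $A_i=\nabla^2f(x^*,\zeta_i)$.

### 2.2 Assumptions

Fix $\mu\in(0,1/2]$ and a constant $L$ that is sufficiently large in terms of $d$.

- **(A1) Strong convexity.** $\nabla^2F\succeq\mu I$ everywhere, and $\|x^*\|\le L$.
- **(A2) Smoothness.** Each $f(\cdot,\zeta)$ is $C^4$, with derivatives of orders two to four bounded by $L$ in operator norm.
- **(A3) Gradient noise.** $\mathbb E\exp(\|\xi_1\|^2/L^2)\le2$ and $S\succeq\mu I$.
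- **(A4) Noise density.** For $\|x-x^*\|\le1$, the vector $g_1(x)$ has a density $p_x$. This density and its first two derivatives are bounded by $L$.

Let $\mathcal P$ be the class of all losses and data distributions satisfying (A1)–(A4). Let $\mathcal Q\subset\mathcal P$ be the subclass in which every $f(\cdot,\zeta)$ is quadratic. The Gaussian examples in Ni and Huo's lower bound lie in $\mathcal Q$, so these assumptions alone do not permit a faster rate.

### 2.3 Goal

An estimator sees $x_1,\dots,x_{n+1}$, or equivalently $y_1,\dots,y_n$. It may use $N,\mu,L$ and the step sizes. It does not know the loss, the data or the indices. We study

$$R(\mathcal C)=\inf_{\widehat V}\ \sup_{\mathcal C}\ \mathbb E\|\widehat V-V\|_{\rm op},\qquad \mathcal C\in\{\mathcal Q,\mathcal P\}.$$

The parameters $d,\alpha,\eta_0,\mu,L,\kappa$ are fixed, and the positive constants $c,C$ may depend on them. All statements are for large $n$, uniformly in $N$ and over the class.

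## 3. The Secant-Regression Estimator

Put $\sigma=n^{-\alpha/2}$ and $T=\{t:n/3<t\le2n/3\}$. Angle brackets $\langle\cdot\rangle$ denote averages over $t\in T$, and $\bar x=\langle x_t\rangle$.

**Secants.** Write $u_{st}=x_t-x_s$ and $v_{st}=y_t-y_s$. Given weights $W_{st}$ for $s<t$ in $T$, solve the weighted normal equations for the regression of $v_{st}$ on

$$u_{st}\qquad\text{and}\qquad \Big(\frac{x_s+x_t}2-\bar x\Big)\otimes u_{st}.$$

Let $\widehat H$ be the coefficient of $u_{st}$, or $I$ if the equations are singular. The second regressor absorbs the variation of the Hessian along the path.

**Estimator.** Let $\widehat S=\langle y_ty_t^\top\rangle$. Project $\widehat H$ and $\widehat S$ in Frobenius norm onto the symmetric matrices with spectrum in $[\mu,L^2]$, and substitute them into $H^{-1}SH^{-1}$. The result $\widehat V$ is bounded, and

$$\|\widehat V-V\|\le C\|\widehat H-H\|+C\|\widehat S-S\|.\tag{3.1}$$

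We use three choices of weights.

**Filter weights.** Set $W_{st}=\mathbf 1\{\|v_{st}\|\le L\|u_{st}\|\}$.

**Triple weights** (for quadratic losses). Set $W_{st}=1$ if $t-s>2\log^2n$ and some $t'\in(3n/4,n]$ satisfies

$$\Delta_{stt'}:=u_{st}^\top v_{st'}-u_{st'}^\top v_{st}=0.$$

Otherwise set $W_{st}=0$.

**Kernel weights.** Fix a small $\gamma>0$, and put

$$h=\min(\sigma,N^{-1/d}),\quad \rho=n^{-\gamma}h,\quad \ell=\lceil\rho^2/\sigma^4\rceil,\quad m=\big\lceil n^{1-\gamma}\ell^{-1}(\rho/\sigma)^d\big\rceil .$$

Cut $T$ into blocks of $\ell$ steps, dropping any remainder, and cut $\mathbb R^d$ into cubes of side $\rho$. Assign each block to the cube containing its first iterate. Within each cube, bundle the blocks in time order into groups of $m$; the last group may be incomplete. Write $s\sim t$ when $s$ and $t$ lie in the same group.

Choose a compactly supported Lipschitz function $\chi$ that equals one on the unit ball and satisfies $\int\chi P=0$ for all polynomials $P$ of degree at most two. Set

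$$W_{st}=\mathbf 1\{s\sim t\}\,\chi(v_{st}/h).$$

**Remark 3.1 (Why signed weights).** The first two choices try to identify repeated samples. The third does not need to, because pairs of distinct samples nearly cancel on average.

## 4. Error Analysis

We may assume $N\le n^4$. For any $N\ge n^4$, a repetition has probability at most $n^{-2}$, so the risks for all such $N$ agree up to $O(n^{-2})$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We use two notions of size.

- $X\prec a$, or $X=O_\prec(a)$, means that $\|X\|\le n^\varepsilon a$ w.o.p. for every $\varepsilon>0$.
- $X=O_1(a)$ means that $\mathbb E[\|X\|\mathbf 1_\Omega]\le Ca$ for some event $\Omega$ holding w.o.p.

Unless stated otherwise, $\mathbb E_t$ conditions on the data and on $i_1,\dots,i_{t-1}$. Thus $x_t$ is predictable.

### 4.1 Probabilistic Tools

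**Lemma 4.1 (Uniform martingale bound).** *In any filtration, let $X_t(z)$, $t\le n^C$, be adapted real variables, and let $\mathbb E_t$ condition on the past. Suppose $z$ ranges over a cube of fixed dimension and side at most $n^C$, and $X_t$ is bounded by $n^C$ and $n^C$-Lipschitz in $z$. Then, simultaneously for all $z$ and all intervals $B$,*

$$\Big|\sum_{t\in B}(X_t-\mathbb E_tX_t)\Big|^2\prec n^{-20}+\sum_{t\in B}X_t^2+\sum_{t\in B}\mathbb E_tX_t^2 .$$

*If $|X_t|\le b$, then $\sum X_t^2$ may be replaced by $b^2$.*

*Proof.* Let $Z$ be a square-integrable martingale with realized and predictable quadratic variations $Q_1$ and $Q_2$. Bercu and Touati (2008, Theorem 2.1) show that

$$\mathbb P(|Z|\ge x,\ Q_1+Q_2\le y)\le2e^{-x^2/(2y)}.$$

For increments bounded by $b$, Freedman (1975) gives

$$\mathbb P(|Z|\ge x,\ Q_2\le y)\le2e^{-x^2/(2y+2bx)}.$$

Take a union bound over dyadic $y$, over intervals, and over a sufficiently fine net of polynomial size in $z$. ∎

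When a bound on $X_t$ holds only on a predictable event of overwhelming probability, we tacitly set $X_t=0$ off that event.

Call a step *solitary* if its index is drawn at no other step.

**Lemma 4.2 (Sampling).** *Every index is drawn $O_\prec(1)$ times. W.o.p., every interval of $l\ge\log^2n$ steps contains at least $cl$ solitary steps.*

*Proof.* The first claim is a Chernoff bound. For the second, the bounded-differences inequality shows that w.o.p. at least $cN$ indices are not drawn outside the interval. Given such outside draws, the number of solitary steps in the interval has mean at least $cl(1-1/N)^l\ge c'l$. Changing one draw changes this number by at most two. Apply the same inequality again, and take a union bound. ∎

### 4.2 Linearization

Write $\delta_t=x_t-x^*$ and $z_t=\delta_t/\sigma$. Let $\Gamma$ solve $H\Gamma+\Gamma H=S$.

**Lemma 4.3 (Iterates).** *Under (A1)–(A3):*

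*(a) For each integer $p\ge1$ and all $t\le n+1$, $\mathbb E\min(\|\delta_t\|,n)^{2p}\le C_p\eta_t^p$. In particular, $z_t\prec1$ for $t>n/4$.*

*(b) Both $\langle\delta_t\rangle$ and $\widehat S-S$ are $O_\prec(n^{-1/2})$ and $O_1(n^{-1/2})$.*

*(c) For every fixed polynomial $P$, with $Z_t\sim\mathcal N(0,\sigma^{-2}\eta_t\Gamma)$,*

$$\langle P(z_t)\rangle-\langle\mathbb EP(Z_t)\rangle\prec n^{-(1-\alpha)/2}.$$

*Proof.* (a) Let $\bar g,\bar\xi,\bar A$ denote averages over the dataset. By concentration and a net argument, the following data event $\Omega$ holds w.o.p.:

$$\nabla\bar g\succeq\tfrac\mu2I\ \text{ on }\{\|x-x^*\|\le n\},\qquad \|\bar\xi\|\le\sigma,\qquad N^{-1}\textstyle\sum_i\|\xi_i\|^{2p}\le C_p .$$

On $\Omega$, if $\|\delta_t\|\le n$, then $\delta_t^\top\bar g(x_t)\ge\frac\mu4\|\delta_t\|^2-C\eta_t$. Also $\|y_t\|\le\|\xi_{i_t}\|+L\|\delta_t\|$. Taylor's formula and Young's inequality give

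$$\mathbb E_t\|\delta_{t+1}\|^{2p}\le(1-c\eta_t+C\eta_t^2)\|\delta_t\|^{2p}+C\eta_t^{p+1}.$$

Since $\eta_{t+1}/\eta_t=1-O(1/t)$, induction yields

$$\mathbb E\big[\|\delta_t\|^{2p};\ \Omega,\ \max_{s<t}\|\delta_s\|\le n\big]\le C_p\eta_t^p.$$

The probability of leaving the ball on $\Omega$ is therefore $O(n^{1-2p})$. As $p$ is arbitrary, (a) follows.

(b) We have $\max_i\|\xi_i\|\prec1$, and both $\bar\xi$ and $\bar A-H$ are $O_\prec(n^{-1/2})$. Hence, for $t\in T$,

$$y_t=\xi_{i_t}+H\delta_t+e_t+O_\prec(\sigma^2),\qquad e_t=(A_{i_t}-\bar A)\delta_t .\tag{4.1}$$

The $e_t$ are martingale differences, so $\langle e_t\rangle\prec\sigma n^{-1/2}$. Summation by parts in $y_t=(\delta_t-\delta_{t+1})/\eta_t$ gives $\langle y_t\rangle\prec1/(n\sigma)$. Therefore

$$\langle\delta_t\rangle=-H^{-1}\langle\xi_{i_t}\rangle+O_\prec(n^{-1/2-c}).\tag{4.2}$$

The leading term is centered, has variance $O(1/n+1/N)$, and is $O_\prec(n^{-1/2})$. The same is true of $\langle\xi_{i_t}\xi_{i_t}^\top\rangle-S$.

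Up to $O_\prec(\sigma^2)$, the rest of $\widehat S$ is $\langle A_{i_t}\delta_t\xi_{i_t}^\top\rangle$ plus its transpose. Its martingale part is $O_\prec(\sigma n^{-1/2})$, and its predictable part has norm at most $C\|\langle\delta_t\rangle\|$ w.o.p.

(c) Define

$$\mathcal L_tP=-(Hz)^\top\nabla P+\frac{\eta_t}{2\sigma^2}\operatorname{tr}(S\nabla^2P).$$

This operator is triangular with respect to degree, and it is invertible on polynomials modulo constants. The law of $Z_t$ is invariant for it. So there is a polynomial $P_t$ with $\mathcal L_tP_t=P-\mathbb EP(Z_t)$, whose coefficients are bounded and change by $O(1/n)$ per step.

Taylor's formula, (4.1) and $\mathbb E_ty_ty_t^\top=S+O_\prec(\sigma)$ give

$$\frac{P_t(z_{t+1})-P_t(z_t)}{\eta_t}=\mathcal L_tP_t(z_t)+D_t+O_\prec(\sigma+n^{-1/2}\sigma^{-1}),$$

with martingale differences $D_t\prec1/\sigma$. Average over $T$. The left side becomes $O_\prec(1/(n\sigma^2))$ by summation by parts, and Lemma 4.1 bounds $\langle D_t\rangle$. ∎

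For a scale $h>0$, define the normalized regressor

$$\phi_{st}=\binom{1}{(z_s+z_t)/2}\otimes\frac{u_{st}}h .$$

Its coordinates are linearly independent polynomials in $(z_s,z_t)$. The covariances of the $Z_t$ lie in a compact set of positive definite matrices. Part (c) thus shows that w.o.p., for each fixed $p$,

$$\langle\|z_t\|^{p}\rangle\le C_p,\qquad \Big\langle\tbinom1{z_t}\tbinom1{z_t}^{\!\top}\Big\rangle\succeq cI,\qquad \sum_{s<t}\phi_{st}\phi_{st}^\top\succeq cn^2I\ \ \text{when }h=\sigma.\tag{4.3}$$

Define matrices $\Theta_i$ by

$$\Theta_i\big[\tbinom1z\otimes u\big]=\big(A_i+\sigma\nabla^3f(x^*,\zeta_i)[z]\big)u,$$

and let $\Theta=\mathbb E\Theta_1$. Integrating the Hessian along a segment gives

$$v_{st}/h=\Theta_i\phi_{st}+O_\prec(\sigma^2\|u_{st}\|/h)\qquad\text{if }i_s=i_t=i.\tag{4.4}$$

Put

$$G=\sum_{s<t}W_{st}\phi_{st}\phi_{st}^\top,\qquad M=\sum_{s<t}W_{st}(v_{st}/h-\Theta\phi_{st})\phi_{st}^\top .$$

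The regressors of Section 3 are an invertible linear transformation of $\phi_{st}$. So, when $G$ is invertible, $\widehat Hu=(\Theta+MG^{-1})[\binom1{\langle z_t\rangle}\otimes u]$. By (3.1) and Lemma 4.3(b),

$$\|\widehat V-V\|\le C\|MG^{-1}\|+O_1(n^{-1/2}).\tag{4.5}$$

For large $N$ we fall back on Ni and Huo's estimator of $H$, restricted to $T$.

**Lemma 4.4 (Drift).** *If $\widehat H$ is the least-squares slope of $y_t$ on $x_t$ over $T$, with an intercept, then $\mathbb E\|\widehat V-V\|\le C\mathcal I_1^{-1/2}$.*

*Proof.* By (4.3), the centered design covariance is at least $c\sigma^2I$ w.o.p. By (4.1), $y_t-H\delta_t$ is the sum of the constant $\bar\xi$, a martingale difference, and $O_\prec(\sigma^2)$. Its empirical covariance with $\delta_t$ is therefore $O_1(\sigma n^{-1/2})+O_\prec(n^{-1}+\sigma^3)$. Divide by $\sigma^2$ and use $1/2<\alpha<1$. ∎

### 4.3 Identified Repetitions

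**Proposition 4.5.** *Assume (A1)–(A3). Let $J$ be a deterministic set of indices with $k:=n^2|J|/N^2\ge n^c$, and put $W^0_{st}=\mathbf 1\{i_s=i_t\in J\}$. Suppose the weights lie in $\{0,1\}$, vanish unless $\|v_{st}\|\le L\|u_{st}\|$, and satisfy*

$$D:=\sum_{s<t}|W_{st}-W^0_{st}|=O_1(n^{-c}\sqrt k).$$

*Then $\mathbb E\|\widehat V-V\|\le Ck^{-1/2}$.*

*Proof.* Take $h=\sigma$ and $k_1=n|J|/N$. Then $k\le\kappa k_1\le\kappa n$.

*Step 1: Sums over repetitions.* Let $b_i$ be functions of the data with $|b_i|\le C\mathbf 1_J(i)$, and let $\bar b$ be their average. Let $P_s$ and $Q_t$ be monomials, or absolute values of monomials, in $z_s$ and $z_t$. Put

$$X_t=Q_t\sum_{s<t}\mathbf 1\{i_s=i_t\}b_{i_s}P_s.$$

Then

$$\sum_tX_t=\frac{\bar b}N\sum_{s<t}P_sQ_t+\frac1N\sum_tQ_t\sum_{s<t}(b_{i_s}-\bar b)P_s+\sum_t(X_t-\mathbb E_tX_t).\tag{4.6}$$

We claim that the last two terms are both $O_\prec(\sqrt k)$ and $O_1(\sqrt k)$.

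The inner sum in the second term is a martingale. It is $O_\prec(\sqrt{k_1})$ and has $L^2$ norm $O(\sqrt{k_1})$. Since $n\sqrt{k_1}/N\le\sqrt{\kappa k}$, the claim for this term follows by Cauchy–Schwarz.

For the third term, $X_t\prec1$ whatever the value of $i_t$, and

$$\mathbb E_tX_t^2\le CQ_t^2\,Y/N,\qquad Y=\sum_{s,s'\in T}\mathbf 1\{i_s=i_{s'}\in J\}|P_sP_{s'}|\prec k_1 .$$

Lemma 4.1 gives the bound $O_\prec(\sqrt k)$.

Now apply (4.6), with the $O_\prec$ bounds just proved, to the off-diagonal part of $Y$. Apply Lemma 4.1 to its diagonal part. With (4.3), this gives $Y\le Ck_1$ w.o.p. Hence $\sum_t\mathbb E_tX_t^2\le Ck$ w.o.p. Stopping the martingale before this bound fails gives $O_1(\sqrt k)$.

*Step 2: The weights $W^0$.* Each entry of $\phi_{st}\phi_{st}^\top$ is a fixed linear combination of products $P_sQ_t$. Taking $b_i=\mathbf 1_J(i)$ and using (4.3), we get $G\succeq ckI$ w.o.p.

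Next let $b_i$ be an entry of $\mathbf 1_J(i)(\Theta_i-\Theta)$. Then $\mathbb E\bar b^2\le C|J|/N^2$, so the first term of (4.6) is also $O_1(\sqrt k)$. The remainders in (4.4) sum to $O_\prec(k\sigma^2)$, and $k\sigma^2\le n^{-c}\sqrt k$. Thus $M=O_1(\sqrt k)$.

*Step 3: The weights $W$.* Replacing $W^0$ by $W$ changes $G$ and $M$ by $O_\prec(D)$. The bound on $M$ survives. By Markov's inequality, $G\succeq ckI/2$ outside an event of probability $O(k^{-1/2})$. Conclude by (4.5) and the boundedness of $\widehat V$. ∎

**Corollary 4.6 (Filter weights).** *On $\mathcal P$, if $N\le\min(n^{1+\alpha},n^{\alpha d-2-c})$ for a fixed $c>0$, the filter weights give risk $O(\sqrt N/n)$.*

*Proof.* Let $J$ contain all indices. Every pair with $i_s=i_t$ passes the filter. W.o.p., a passing pair with $i_s\ne i_t$ has $\|\xi_{i_s}-\xi_{i_t}\|\le n^\varepsilon\sigma$. By (A4), the expected number of pairs with this last property is $O(n^{2+\varepsilon d}\sigma^d)$. For small $\varepsilon$, this is $O(n^{-c/4}\,n/\sqrt N)$. ∎

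**Corollary 4.7 (Triple weights).** *On $\mathcal Q$, if $\mathcal I_3\ge\mathcal I_1$, the triple weights give risk $O(\mathcal I_3^{-1/2})$.*

*Proof.* If $i_s=i_t=i_{t'}$, then $\Delta_{stt'}=0$ because $A_{i_s}$ is symmetric.

For the converse, fix an index sequence satisfying Lemma 4.2. Choose solitary steps $t_1,t_2,t_3$ with

$$n/4<t_1<s<t_2<t<t_3<t',$$

and condition on all data except their three samples. For $j>n/4$, the matrices $I-\eta_jA_{i_j}$ are invertible. So $x_s$ is an invertible affine function of $y_{t_1}$. Given the first of the three samples, $x_t$ is an invertible affine function of $y_{t_2}$. Given the first two, $x_{t'}$ is one of $y_{t_3}$.

By (A4), the law of $(x_s,x_t,x_{t'})$ is therefore absolutely continuous on the event $\max_{j\le 3}\|\delta_{t_j}\|\le1$, which holds w.o.p.

Under this conditioning, $\Delta_{stt'}$ is a fixed polynomial in $(x_s,x_t,x_{t'})$. Suppose it is the zero polynomial. Setting $x_t=x_s$ shows $g_{i_t}=g_{i_s}$, and setting $x_{t'}=x_s$ shows $g_{i_{t'}}=g_{i_s}$. Distinct samples have distinct $\xi_i$ almost surely, so the three indices agree.

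Consequently, w.o.p.,

$$W_{st}=\mathbf 1\{i_s=i_t\in J,\ t-s>2\log^2n\},\qquad J=\{i_{t'}:t'>3n/4\}.$$

The set $J$ is independent of the data and the earlier draws, and $|J|\asymp n$ w.o.p. Apply Proposition 4.5 to these weights, conditionally on $J$. Here $k\asymp\mathcal I_3$ and $\mathbb ED\le2\kappa\log^2n$. ∎

### 4.4 Unidentified Repetitions

Throughout this subsection, $d\ge2$, $\mathcal I_2\ge\mathcal I_1$, and we use the kernel weights with their scale $h$.

The condition $\mathcal I_2\ge\mathcal I_1$ implies $N\le n^{1+\alpha}$. When $d=2$ it also implies $N\le\sqrt2\,n^{1/2+\alpha}$. In both cases $d\ge3$ and $d=2$, it follows that $h\ge n^c\sigma^2$. For small $\gamma$, and with $\Lambda=nm\ell$, we thus have

$$n^c\le\ell\le2n^{-2\gamma}\sigma^{-2},\qquad c\,n^{-(d+1)\gamma}\mathcal I_2\le\Lambda/N\le Cn.\tag{4.7}$$

There are at most $\Lambda$ pairs $s\sim t$.

**Lemma 4.8 (Design).** *We have $u_{st}\prec\rho$ for all $s\sim t$. Moreover, w.o.p.,*

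$$G_0:=\sum_{s<t,\ s\sim t}\phi_{st}\phi_{st}^\top\succeq n^{-3\gamma}\Lambda I .$$

*Proof. Step 1: Diameter.* By (4.1), $\mathbb E_ty_t\prec\sigma$. Lemma 4.1 bounds the displacement within a block by $O_\prec(\sigma^2\sqrt\ell+\sigma^3\ell)=O_\prec(\rho)$. Blocks in one group start in the same cube, which proves the first claim.

*Step 2: Spread within a block.* Fix a block $B$. For a unit vector $e$ and $|a|\le n$, put

$$w_t=e^\top x_t-a,\qquad \Sigma=\sum_{t\in B}w_t^2,\qquad \omega_t=\ell^{-1}\min(t-\min B,\ \max B-t).$$

Summation by parts gives

$$\frac\Sigma\ell\ \ge\ \sum_{t\in B}\omega_t(w_{t+1}^2-w_t^2)=\sum_{t\in B}\omega_t\eta_t^2(e^\top y_t)^2-2\sum_{t\in B}\omega_t\eta_tw_t\,e^\top y_t .$$

Apply Lemma 4.1, uniformly in $e$ and $a$. The first sum on the right is at least $c\ell\sigma^4\ge c\rho^2$ w.o.p. The second is

$$O_\prec(\sigma^2\sqrt\Sigma+\sigma^3\sqrt{\ell\Sigma}+n^{-10})=O_\prec(\sigma^2\sqrt\Sigma+n^{-10}).$$

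Since $\ell\asymp\rho^2/\sigma^4$, it follows that

$$\ell\rho^2\prec\Sigma,\qquad\text{simultaneously in }B,e,a.\tag{4.8}$$

*Step 3: Counting groups.* Let $\varepsilon=\gamma/3$ and let $\vartheta$ be a unit vector. We can write

$$h\,\vartheta^\top\phi_{st}=\mathsf a\big((z_s+z_t)/2\big)^\top u_{st},$$

where $\mathsf a$ is an affine map whose coefficients have unit norm. All bounds below are uniform in $\vartheta$.

By (4.3), $\langle\|\mathsf a(z_t)\|^2\rangle\ge c$, while $\mathsf a(z_t)\prec1$. So at least $n^{1-\varepsilon}/\ell$ blocks contain a time $t_0$ with $\|\mathsf a(z_{t_0})\|\ge c'$.

The path visits $O_\prec((\sigma/\rho)^d)$ cubes during $T$. Each has at most $m-1$ blocks in an incomplete group, which makes $O_\prec(n^{1-\gamma}/\ell)$ blocks in total. Thus at least $n^{1-\varepsilon}/(2m\ell)$ complete groups contain such a time $t_0$.

In each of these groups,

$$h\,\vartheta^\top\phi_{st}=\mathsf a(z_{t_0})^\top u_{st}+O_\prec(\rho^2/\sigma),\qquad \rho/\sigma\le n^{-\gamma}.$$

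Apply (4.8) with $e$ parallel to $\mathsf a(z_{t_0})$ and $a=e^\top x_s$. The group contributes at least $cn^{-\varepsilon}(m\ell)^2\rho^2/h^2$ to $\vartheta^\top G_0\vartheta$. Summing over groups gives $cn^{-2\varepsilon-2\gamma}\Lambda\ge n^{-3\gamma}\Lambda$. ∎

**Proposition 4.9 (Kernel weights).** *On $\mathcal P$, for every sufficiently small $\gamma>0$, the kernel weights give risk $O(n^{(d+4)\gamma}\mathcal I_2^{-1/2})$.*

*Proof.* Each entry of $G$ or $M$ has the form

$$\sum_{s<t,\ s\sim t}K_{i_si_t}(x_s,x_t),\qquad K_{ij}(x,x')=(\chi Q)\Big(\frac{g_j(x')-g_i(x)}h\Big),$$

where $Q$ is affine, with deterministic coefficients depending on $(x,x')$.

Multiply $K_{ij}$ by a Lipschitz cutoff supported where $\|x-x'\|\le h/L$ and both points are within $n^\varepsilon\sigma$ of $x^*$. By Lemmas 4.3 and 4.8, the cutoff can be chosen to leave the sum unchanged w.o.p. As $\varepsilon$ is arbitrary, we absorb its powers of $n$ into $\prec$. Then $K_{ij}\prec1$.

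If $K_{ij}(x,x')\ne0$, then $\|g_i(x')-g_j(x')\|\le Ch$. Since $Nh^d\le1$, assumption (A4), a Chernoff bound and a net give the following, uniformly over $\|x'-x^*\|\le1$:

$$\text{every ball of radius }Ch\text{ contains }O_\prec(1)\text{ of the points }g_1(x'),\dots,g_N(x').\tag{4.9}$$

Put $K_{i\bullet}=N^{-1}\sum_jK_{ij}$ and $K_{\bullet\bullet}=N^{-1}\sum_iK_{i\bullet}$. By (4.9), $N^{-1}\sum_j|K_{ij}|\prec1/N$.

*Step 1: Averaging the later index.* The group containing $t$ is predictable. Let

$$X_t=\sum_{s<t,\ s\sim t}K_{i_si_t}(x_s,x_t).$$

By (4.9) and Lemma 4.2, $X_t\prec1$ for every value of $i_t$. Also $\mathbb E_t|X_t|\prec m\ell/N$. By Lemma 4.1, replacing $K_{i_si_t}$ with $K_{i_s\bullet}$ changes the total by $O_\prec(\sqrt{\Lambda/N})$.

*Step 2: Averaging the earlier index.* Label each group by its cube and its rank in that cube. Only polynomially many labels are relevant. For a fixed label and a fixed $x'$, the partial sums of $(K_{i_s\bullet}-K_{\bullet\bullet})(x_s,x')$ over that group form a martingale. Lemma 4.1 bounds them by $O_\prec(\sqrt{m\ell}/N)$.

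The bound is simultaneous in $x'$ and in the label, so we may substitute $x'=x_t$. Summing over $t$, the error in replacing $K_{i_s\bullet}$ with $K_{\bullet\bullet}$ is

$$O_\prec(n\sqrt{m\ell}/N)=O_\prec(\sqrt{\Lambda/N}).$$

*Step 3: Averaging the data.* The function $\chi Q$ integrates to zero against affine functions. Hence, for $i\ne j$, (A4) gives

$$\mathbb E[K_{ij}\mid\zeta_i]=h^d\int(\chi Q)(w)\,p_{x'}(g_i(x)+hw)\,dw\prec h^{d+2}.$$

The same bound holds given $\zeta_j$.

Reveal the data one point at a time. The increments $\sum_{i<j}(K_{ij}+K_{ji})$ are $O_\prec(1)$ by (4.9), and their conditional means are $O_\prec(h^2)$. By Lemma 4.1, uniformly in $(x,x')$,

$$\sum_{i\ne j}K_{ij}\prec\sqrt N+N\sigma^2 .$$

On the diagonal $i=j$ we have $\chi=1$. For $G$, the diagonal terms sum to $N\phi\phi^\top$. For $M$, they sum to $O_\prec(\sqrt N+N\sigma^2)$ by the expansion (4.4). After division by $N^2$ and summation over pairs, these errors contribute

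$$O_\prec\big((\Lambda/N)(N^{-1/2}+\sigma^2)\big)=O_\prec(\sqrt{\Lambda/N}),$$

where we used (4.7).

*Step 4: Combining.* We have shown that $G-G_0/N$ and $M$ are both $O_\prec(\sqrt{\Lambda/N})$. For small $\gamma$, Lemma 4.8 and (4.7) give $G\succeq\frac12n^{-3\gamma}(\Lambda/N)I$ w.o.p. Therefore

$$MG^{-1}\prec n^{(d+7)\gamma/2}\,\mathcal I_2^{-1/2}.$$

Apply (4.5). ∎

## 5. Minimax Rate

### 5.1 The Family of Hypotheses

Following Ni and Huo, we vary $H$ while keeping $S$ fixed. Here the per-sample Hessian must be random, since otherwise a repetition would reveal $Hu$ without error.

Let $\zeta=(A,\xi)$ and $f(x,\zeta)=\frac12x^\top Ax+\xi^\top x$. For $|\theta|\le1$, give $\zeta$ the density

$$\pi(A)\varphi(\xi)\big(1+\theta\tau(A,\xi)\big),\qquad \tau(A,\xi)=(A_{11}-1)\beta(\xi).$$

The ingredients are as follows.

- $\varphi$ is the standard Gaussian density.
- $\pi$ is a smooth density on symmetric matrices, symmetric about $I$ and supported in $\{\|A-I\|_{\rm op}\le1/2\}$.
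- $\beta$ is a nonzero smooth function with values in $[0,1]$, supported in the unit ball.

For every $\theta$, the vector $\xi$ is standard Gaussian, $x^*=0$, $S=I$, and the model lies in $\mathcal Q$. Also $H_0=I$ and $(H_\theta)_{11}=1+c\theta$. So $V_\theta=H_\theta^{-2}$ satisfies $\|V_\theta-V_0\|\ge c'|\theta|$.

The score of one sample is $\tau_\theta=\tau/(1+\theta\tau)$. It is centered and bounded by one. For a $\sigma$-field $\mathcal O$, define the Fisher information

$$\mathcal J_\theta(\mathcal O)=\mathbb E_\theta\Big(\mathbb E_\theta\Big[\sum_i\tau_\theta(\zeta_i)\,\Big|\,\mathcal O\Big]\Big)^2 .$$

**Lemma 5.1.** *Suppose $\sup_\theta\mathcal J_\theta(\mathcal O)\le\mathcal J$ with $\mathcal J\ge1$. Then every $\mathcal O$-measurable estimator has worst-case risk at least $c\mathcal J^{-1/2}$.*

*Proof.* For $E\in\mathcal O$,

$$|\partial_\theta\mathbb P_\theta(E)|=\Big|\mathbb E_\theta\Big[\mathbf 1_E\sum_i\tau_\theta(\zeta_i)\Big]\Big|\le\sqrt{\mathcal J}.$$

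The laws at $\theta=0$ and $\theta=1/(2\sqrt{\mathcal J})$ are therefore within total variation $1/2$ on $\mathcal O$. Apply Le Cam's two-point method. ∎

### 5.2 Information When the Indices Are Known

From now on we suppress $\theta$; all bounds are uniform in it. Write $|x|_*=\min(1,\|x\|)$. Let $p(y\mid x)$ be the density of $Ax+\xi$, and put

$$a(x,y)=\mathbb E[\tau_\theta\mid Ax+\xi=y]=\partial_\theta\log p(y\mid x).$$

Because $A_{11}-1$ is centered under $\pi$,

$$\partial_\theta p(y\mid x)=\int\pi(A)(A_{11}-1)(\beta\varphi)(y-Ax)\,dA=O(\|x\|).$$

For $\|x\|\le1$, this derivative vanishes when $\|y\|>3$, while $p(y\mid x)\ge c$ when $\|y\|\le6$. Since also $|a|\le1$, we obtain the first bound below. The second is Lemma 4.3(a).

$$|a(x,y)|\le C|x|_*,\qquad \sum_{t\le n}\mathbb E|x_t|_*^2\le C\mathcal I_1.\tag{5.1}$$

Each $x_t$ is a function of $y_1,\dots,y_{t-1}$. So, given the indices, the likelihood factorizes over samples as if the query points had been fixed in advance. In particular, given the indices and the trajectory, the samples are independent, and each is conditioned only on its own observed gradients.

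**Lemma 5.2.** *The trajectory and the indices together have Fisher information at most $C(\mathcal I_1+n^2/N)$.*

*Proof.* Also reveal every sample used at least twice, which can only increase the information. The score is then the sum of $\tau_\theta$ over the revealed samples, plus the sum of $a(x_t,y_t)$ over solitary steps.

Given the indices, the first sum has independent centered terms, and their expected number is at most $n^2/N$. The second sum is a martingale, and (5.1) bounds its variance. ∎

### 5.3 Information When the Indices Are Hidden

Put $h=N^{-1/d}$, and define the *self-intersection energy*

$$\mathcal E=\frac1N\sum_{1\le s<t\le n}\mathbb E\min\Big\{1,\Big(\frac h{\|x_t-x_s\|}\Big)^d\Big\}.$$

**Proposition 5.3.** *Suppose $2n\le N\le n^2$. For every $\varepsilon>0$, the trajectory has Fisher information at most $n^\varepsilon(\mathcal I_1+\mathcal E+\mathcal I_3)$.*

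*Proof.* Let $\Pi$ be the partition of $\{1,\dots,n\}$ according to the sample used. Let $\mathcal R$ consist of its parts of size at least three, together with their samples. We bound the information in the $\sigma$-field $\mathcal O$ generated by $\mathcal R$ and the trajectory. Martingales in this proof refer to the filtration generated by $\Pi$, $\mathcal R$ and the successive $y_t$.

*Step 1: The score when $\Pi$ is known.* For a part $\{s<t\}$ of size two, $x_s\ne x_t$ almost surely. Indeed, $x_t-x_s$ is affine in $\xi_{i_s}$, with linear part

$$-\eta_s\prod_{s<j<t}(I-\eta_jA_{i_j}),\tag{5.2}$$

and this matrix is almost surely invertible.

For $x\ne x'$, let $p(y'\mid x,y,x')$ be the density of $Ax'+\xi$ given $Ax+\xi=y$. Put $b_{st}=\partial_\theta\log p(y_t\mid x_s,y_s,x_t)$. This is a difference of two conditional expectations of $\tau_\theta$, so $|b_{st}|\le2$.

The score given $(\mathcal O,\Pi)$ is $U_1+U_2+U_3$, where:

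- $U_1$ sums $a(x_t,y_t)$ over the first steps of parts of size one or two;
- $U_2$ sums $b_{st}$ over parts of size two;
- $U_3$ sums $\tau_\theta$ over the revealed samples.

As in Lemma 5.2, $\mathbb EU_1^2\le C\mathcal I_1$ and $\mathbb EU_3^2\le\mathcal I_3$. It remains to bound $\mathbb E[U_2\mid\mathcal O]$ in $L^2$.

*Step 2: Close pairs.* Choose a $C/h$-Lipschitz function $\omega(x,x')\in[0,1]$ with two properties. It equals one if $\|x\|,\|x'\|\le1/2$ and $\|x-x'\|\ge2h$. It vanishes unless $\|x\|,\|x'\|\le1$ and $\|x-x'\|\ge h$. Write $\omega_{st}=\omega(x_s,x_t)$.

The sum of $(1-\omega_{st})b_{st}$ over parts of size two is a martingale in $t$. The index $i_t$ is independent of $(i_s,x_s,x_t)$. So the second moment of this sum is at most

$$4\sum_{s<t}\mathbb E\big[\mathbf 1\{i_s=i_t\}(1-\omega_{st})\big]=\frac4N\sum_{s<t}\mathbb E(1-\omega_{st})\le C(\mathcal E+\mathcal I_1).$$

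*Step 3: The split–merge identity.* A partition with $r$ parts has prior probability $N(N-1)\cdots(N-r+1)/N^n$. Let $\varpi$ be a partition in which $s<t$ are singletons, and obtain $\varpi'$ by merging them. The factorized likelihood and Bayes' formula give

$$\mathbb P(\Pi=\varpi'\mid\mathcal O)=\frac1{N-|\varpi|+1}\cdot\frac{p(y_t\mid x_s,y_s,x_t)}{p(y_t\mid x_t)}\cdot\mathbb P(\Pi=\varpi\mid\mathcal O).$$

Multiply by $\omega_{st}b_{st}$ and sum over $\varpi,s,t$. This yields

$$\mathbb E\Big[\sum_{\{s<t\}\in\Pi}\omega_{st}b_{st}\,\Big|\,\mathcal O\Big]=\mathbb E[\widetilde U\mid\mathcal O],\tag{5.3}$$

where

$$\widetilde U=\frac1{N-|\Pi|+1}\sum_{\substack{s<t\\ \text{both solitary}}}\psi(x_s,y_s;x_t,y_t),\qquad \psi(x,y;x',y')=\omega(x,x')\frac{\partial_\theta p(y'\mid x,y,x')}{p(y'\mid x')}.$$

A sum over true repetitions has thus been replaced by a sum over unrelated samples. By Jensen's inequality, it suffices to bound $\mathbb E\widetilde U^2$.

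*Step 4: Properties of $\psi$.* Put $u=x'-x$. The joint density of the two gradients is

$$p(y,y'\mid x,x')=\|u\|^{-d}\,\Psi\Big(x,y,\frac u{\|u\|},\frac{y'-y}{\|u\|}\Big).$$

Up to a constant, $\Psi(x,y,e,w)$ is the integral of the density of $\zeta$ at $(A,y-Ax)$ over the affine space $\{A:Ae=w\}$. It is smooth and vanishes for $\|w\|>3/2$. It does not depend on $\theta$ when $\|x\|\le1$ and $\|y\|>3$.

Thus $\psi$ is supported where $\|y\|\le3$ and $\|y'-y\|\le\frac32\|u\|$. There both marginal densities are bounded below. Consequently $|\psi|\le C\omega\|u\|^{-d}$, and $\psi$ is $n^C$-Lipschitz in $(x',y')$. It follows that

$$\int\psi\,p(y'\mid x')\,dy'=0,\qquad \int\psi^2p(y'\mid x')\,dy'\le CN\min\{1,(h/\|u\|)^d\}.\tag{5.4}$$

The function $\psi$ is also nearly centered in $y$. Differentiating the formula for the marginal of $y'$ gives

$$\int p(y\mid x)\,\partial_\theta p(y'\mid x,y,x')\,dy=\partial_\theta p(y'\mid x')-\int a(x,y)\,p(y,y'\mid x,x')\,dy .$$

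By (5.1), therefore,

$$\Big|\int\psi\,p(y\mid x)\,dy\Big|\le C(|x|_*+|x'|_*).\tag{5.5}$$

*Step 5: The second moment.* Let

$$Z_t(x',y')=\sum_{s<t,\ s\text{ solitary}}\psi(x_s,y_s;x',y').$$

At a solitary step, $y_t$ has conditional density $p(\cdot\mid x_t)$. By (5.4), the variables $Z_t(x_t,y_t)$ at solitary steps are martingale differences. Since $N-|\Pi|\ge N/2$,

$$\mathbb E\widetilde U^2\le\frac4{N^2}\sum_t\mathbb E\int Z_t(x_t,y')^2p(y'\mid x_t)\,dy'.$$

Apply the first form of Lemma 4.1 to the sum defining $Z_t$, simultaneously in $(t,x',y')$, and bound its predictable part by (5.5). Then set $x'=x_t$ and integrate over $y'$. The second bound in (5.4) holds for every $y$, so it controls both quadratic variations. We obtain

$$\int Z_t(x_t,y')^2p(y'\mid x_t)\,dy'\prec 1+N\sum_{s<t}\min\{1,(h/\|u_{st}\|)^d\}+n\sum_{s<t}(|x_s|_*^2+|x_t|_*^2).$$

The left side is bounded by a power of $n$, so we may take expectations. By (5.1) and $n\le N$, this gives $\mathbb E\widetilde U^2\le n^\varepsilon(\mathcal E+\mathcal I_1)$ for every $\varepsilon>0$. ∎

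**Lemma 5.4 (Energy of the SGD path).** *If $2n\le N\le n^2$ and $\lambda<1$, then $\mathcal E\le C(1+\mathcal I_2)\log^2n$.*

*Proof.* For $s<t$, put $l=\min(t-s,\lfloor t^\alpha/2\rfloor)$. Pairs with $l<\log^2n$ contribute $O(\log^2n)$ to $\mathcal E$. Fix any other pair, and condition on the indices and on all the $A_i$.

The $\xi_i$ are then independent, with densities at least $\varphi/3$. Each can be generated by tossing a coin and, with probability $1/3$, drawing a standard Gaussian. By Lemma 4.2 and a Chernoff bound, w.o.p. at least $cl$ of the $l$ steps before $t$ are solitary and Gaussian.

Each such Gaussian enters $x_t-x_s$ through a matrix of the form (5.2). Its singular values are at least $c\eta_t$, because these $l$ step sizes are small and have bounded sum. Given the coins and the other $\xi_i$, the density of $x_t-x_s$ is therefore at most

$$C(\eta_t^2l)^{-d/2}\le Cr^{-d},\qquad r^2=\min\{\sigma^4(t-s),\ \sigma^2\}.$$

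Integrate separately over $\|u\|\le r$ and $\|u\|>r$. This gives

$$\mathbb E\min\{1,(h/\|u_{st}\|)^d\}\le C\log n\cdot\min\{1,(h/r)^d\}+n^{-10}.$$

It remains to sum $\min\{1,(h/r)^d\}$ over the lag $j=t-s$. Lags $j\ge\sigma^{-2}$ contribute at most $n\lambda^d$. For smaller lags, $(h/r)^2=\lambda^2/(\sigma^2j)$. They contribute at most $C\lambda^2n^\alpha\log n$ if $d\ge2$, and at most $2n\lambda$ if $d=1$. The total is $O(nq\log n)$. Sum over $s$ and divide by $N$. ∎

### 5.4 Matching Bounds

**Theorem 5.5 (Minimax rate).** *Let $\mathcal I=\mathcal I_1+\mathcal I_2+\mathcal I_3$ as in (1.1), and let $\varepsilon>0$. The following hold for large $n$ and all $N\ge n/\kappa$.*

*(i) For every $d\ge1$,*

$$n^{-\varepsilon}\,\mathcal I^{-1/2}\le R(\mathcal Q)\le n^{\varepsilon}\,\mathcal I^{-1/2}.$$

*(ii) The same bounds hold for $R(\mathcal P)$ if $\alpha d\ge2$, and in particular if $d\ge4$. For every $d\ge2$, $R(\mathcal P)\le n^\varepsilon(\mathcal I_1+\mathcal I_2)^{-1/2}$.*

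*(iii) If $d\ge7$, then*

$$R(\mathcal Q)\asymp R(\mathcal P)\asymp\big(n^{1-\alpha}+n^2/N\big)^{-1/2}.$$

*If the indices are observed, this holds for every $d\ge1$.*

*(iv) If $N\asymp n$, then $R(\mathcal Q)\asymp n^{-1/2}$ for every $d\ge1$, and $R(\mathcal P)\asymp n^{-1/2}$ for $d\ge6$.*

*Proof. Lower bounds.* Since $\mathcal Q\subset\mathcal P$, it suffices to treat $\mathcal Q$. Lemmas 5.1 and 5.2 give the lower bounds in (iii) and (iv). They also give (i) if $N<2n$, if $N>n^2$, or if $\lambda\ge1$, because then $n^2/N\le C\mathcal I$. In the remaining case, combine Lemma 5.1, Proposition 5.3 and Lemma 5.4.

*Upper bounds.* For (i), use Lemma 4.4, Proposition 4.9 or Corollary 4.7, according to which of $\mathcal I_1,\mathcal I_2,\mathcal I_3$ is largest. When $d=1$ we have $\mathcal I_2\le2\mathcal I_3$, so the larger of $\mathcal I_1$ and $\mathcal I_3$ suffices.

For (ii), Lemma 4.4 and Proposition 4.9 apply on all of $\mathcal P$. If $\alpha d\ge2$, then $q\ge\min(1,n/N)$, so $\mathcal I_3\le\kappa\mathcal I_2$.

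For (iii), use Lemma 4.4 if $N>n^{1+\alpha}$. Otherwise use Corollary 4.6, noting that $\alpha d-2>1+\alpha$ for $d\ge7$. With observed indices, use Proposition 4.5 with $W_{st}=\mathbf 1\{i_s=i_t\}$ instead.

For (iv), use Corollary 4.7 on $\mathcal Q$. On $\mathcal P$, use Corollary 4.6, noting that $\alpha d-2>1$ for $d\ge6$. ∎

**Corollary 5.6 (Critical dataset size).** *Let $N\asymp n^\nu$ with $\nu\ge1$. Then $R(\mathcal Q)=n^{-(1-\alpha)/2+o(1)}$ if and only if*

$$\nu\ge\nu^*:=\min\Big\{1+\alpha,\ \max\Big(1+\frac\alpha2,\ \frac{1+\alpha}2+\frac{\alpha d}4,\ \frac{3\alpha d}{d+2}\Big)\Big\}.$$

*For $\nu<\nu^*$, the risk is smaller by a power of $n$. The same holds for $\mathcal P$ when $\alpha d\ge2$.*

*Proof.* The exponent of $\mathcal I_3$ is $3-2\nu$. The exponent of $\mathcal I_2$ is

$$\min\big\{2-\nu,\ \max\big(2+\alpha d/2-2\nu,\ 1+2\alpha-\nu(1+2/d)\big)\big\}.$$

Both are at most $1-\alpha$ exactly when $\nu\ge\nu^*$. ∎

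In particular, $\nu^*=1+\alpha/2$ for $d\le2$, $\nu^*=(1+3\alpha)/2$ for $d=4$, and $\nu^*=1+\alpha$ for $d\ge6$.

## 6. Related Work

**Covariance estimation from the trajectory.** The closest work is Ni and Huo (2026). The observation model, the recovery of gradients from increments, trajectory regression and the term $\mathcal I_1$ all come from that paper. Belomestny, Naumov and Samsonov (2026) adapt its lower bound to one dimension and combine it with lower bounds for Gaussian approximation. Wei et al. (2026) reach the same rate, up to a logarithm, by de-biasing the batch means of Chen et al. (2020) and Zhu et al. (2023). These results concern fresh samples and correspond to $N\to\infty$ here.

**Curvature from a repeated sample.** Differencing two gradients of one sample is a standard idea in stochastic quasi-Newton methods. Schraudolph, Yu and Günter (2007) evaluate each sample twice. Berahas, Nocedal and Takáč (2016) use the overlap of consecutive batches, and Mokhtari, Eisen and Ribeiro (2018) use successive visits to each sample. These methods know which evaluations share a sample.

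**Hidden matchings.** Inference from unpaired observations is the broken-sample problem (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). Recovering a matching between perturbed point clouds is studied by Kunisky and Niles-Weed (2022), and with several views by Wee et al. (2026). In our problem the matching is partial, and the size of each perturbation is determined by the earlier observations.

**Tools.** Higher-order kernels and the Poisson-equation argument of Lemma 4.3(c) are classical. Identity (5.3) is detailed balance for split and merge moves, a discrete analogue of the Georgii–Nguyen–Zessin formula for point processes.

## 7. Discussion

### 7.1 Why Dimension Helps

The $N$ sample gradients have typical spacing $N^{-1/d}$. Between two visits to a sample, its gradient moves by about $\|x_t-x_s\|$. A repetition therefore stands out when the two iterates are within $N^{-1/d}$ of each other.

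The factor $q$ can be read as the fraction of pairs that are this close. The term $\lambda^d$ counts chance returns of the path, and $\lambda^2n^{-(1-\alpha)}$ counts pairs that are close in time. The spacing grows with $d$, while the scale $n^{-\alpha/2}$ of the path does not.

For example, take $d=4$, $\alpha=0.6$ and $N=n^{1.3}$. The minimax rate is $n^{-0.3+o(1)}$. It would be $n^{-0.2}$ with fresh samples and $n^{-0.35}$ with recorded indices.

### 7.2 Implications for Inference

The matrix $V$ remains the relevant target on a finite dataset. By (4.2), the leading term of $\bar x-x^*$ has covariance

$$\Big(\frac1{|T|}+\frac1N-\frac1{|T|N}\Big)V .$$

Proposition 4.5 does not use (A4), so it also covers losses that depend on $x$ only through a linear predictor $a^\top x$. Each gradient is then parallel to its covariate $a$. Suppose the gradients along the path are nonzero and the line spanned by $a$ has a nonatomic law. The directions of the steps then identify all repetitions, and the upper bound in Theorem 5.5(iii) holds under (A1)–(A3).

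### 7.3 Limitations

Secant regression stores the iterates in $T$ and compares pairs or triples of them, so it is not an online method. The triple weights test an exact algebraic identity. They settle the minimax question for quadratic losses but are sensitive to rounding and to nonlinearity. The filter and kernel weights use no exact identity.

## 8. Conclusion

The rate $n^{-(1-\alpha)/2}$ is the limit of Hessian-free covariance estimation only when the dataset is polynomially larger than the run. On smaller datasets, unrecorded repetitions carry more information about the Hessian than the drift does. Three questions are left open.

1. **Nonquadratic losses in low dimension.** When $\alpha d<2$, which forces $d\le3$, our bounds for $\mathcal P$ differ whenever $\mathcal I_3$ dominates.
2. **Logarithmic factors.** Parts (i) and (ii) of Theorem 5.5 determine only the exponent.
3. **Other sampling schemes.** Random reshuffling and mini-batching change the pattern of repetitions, and identity (5.3) does not apply to them directly.
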